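\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\srs}{\quad\Rightarrow\quad}

\begin{document}

\begin{frontmatter}

\title{A short proof of the criteria for practical uniform global asymptotic stability}
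\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system with disturbances is practically uniformly globally asymptotically stable (pUGAS) if its trajectories obey a $\KL$ estimate up to an additive constant. Mironchenko showed that pUGAS is equivalent to four other conditions, one of which is robust forward completeness together with the existence of a bounded uniformly globally weakly attractive set. We give a short, self-contained proof of all these equivalences for forward complete time-invariant systems on normed spaces whose trajectories can be concatenated. It rests on one elementary lemma about return times and a case distinction, which produces the pUGAS estimate explicitly and with exponential decay. Continuity of trajectories is not used. Concatenation is needed only for the two conditions that involve an invariant set, and an example shows that it cannot be omitted there.
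\end{abstract}

\end{frontmatter}

\section{Introduction}

A feedback often cannot steer a system exactly to an equilibrium, for instance when measurements are quantized. One then asks for convergence to a ball, which leads to the notion of practical stability \cite{LLM90}. Its uniform global version, pUGAS, requires an estimate that holds along all trajectories and at all times.

It is much easier to check that trajectories come close to a given set at \emph{some} time. This property, weak attractivity, goes back to \cite{Bha66}. Under the name of limit property it underlies the characterizations of input-to-state stability for ordinary differential equations (ODEs) in \cite{SoW96}. In infinite dimensions the time of approach has to be uniform on bounded sets of initial states \cite{MiW18,MiW19}.

Mironchenko \cite[Theorem 3.1]{Mir17} proved that a system is pUGAS precisely when it is robustly forward complete and has a bounded set that is weakly attractive in this uniform sense. The same theorem contains three further criteria. The proof of sufficiency has three stages: an invariant attractive set is constructed, Lagrange stability is established by a separate argument, and a $\KL$ function is assembled from a sequence of attraction times. The extension to systems with inputs in \cite{Mir19} follows the same plan.

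In this note \emph{we prove the five equivalences directly from the definitions}, for forward complete time-invariant systems whose trajectories can be concatenated (Definition~\ref{def:system}). Two observations suffice. Suppose that finite-time reachability sets of bounded sets are bounded, and that all trajectories visit a ball $B$, uniformly over bounded sets of initial states.

First, if we wait one unit of time before looking for the next visit, then the visits we find cannot accumulate. It follows at once that the set of states reachable from $B$ is bounded. Second, a trajectory stays in this set after its first visit to $B$, and \emph{the initial piece, having bounded duration, lies below a decaying exponential}. These two facts already form the pUGAS estimate. Thus the Lagrange stability argument, the smoothing of attraction times and the general construction of a $\KL$ function all drop out.

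Arguments with return times are classical. We describe what we owe to earlier work in Section~\ref{sec:relations}.

\subsection{Notation}

We write $\R_+:=[0,\infty)$ and $\N:=\{1,2,\dots\}$. In a normed space $X$, the \emph{closed} ball of radius $r$ about the origin is $B_r$. Bounded sets are always assumed to be nonempty. For such a set $\A$ let $\|\A\|:=\sup_{y\in\A}\|y\|$ and $\|x\|_\A:=\inf_{y\in\A}\|x-y\|$. The triangle inequality gives
\begin{equation}\label{eq:dist}
\big|\,\|x\|_\A-\|x\|\,\big|\le\|\A\|,\qquad x\in X.
\end{equation}

The class $\K$ consists of the continuous strictly increasing functions $\R_+\to\R_+$ vanishing at $0$, and $\Kinf$ of the unbounded ones among them. The class $\LL$ consists of the continuous functions $\R_+\to\R_+$ that decrease strictly to $0$. A continuous $\beta:\R_+^2\to\R_+$ is in $\KL$ if $\beta(\cdot,t)\in\K$ for all $t\ge0$ and $\beta(r,\cdot)\in\LL$ for all $r>0$.

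\section{Preliminaries}

We list only those axioms that enter the proof.

\begin{definition}\label{def:system}
A \emph{system} $\Sigma=(X,\Dc,\phi)$ consists of a normed space $X$, a nonempty set $\Dc$ of functions on $\R_+$, called disturbances, and a map $\phi:\R_+\times X\times\Dc\to X$. For all $x\in X$, $d,d_1,d_2\in\Dc$ and $t,h\ge0$ we require:
\begin{enumerate}[label=($\Sigma$\arabic*),leftmargin=12mm]
\item Identity: $\phi(0,x,d)=x$.
\item Cocycle property: $d(t+\cdot)\in\Dc$ and $\phi(t+h,x,d)=\phi\big(h,\phi(t,x,d),d(t+\cdot)\big)$.
\item Concatenation: $\phi\big(h,\phi(t,x,d_1),d_2\big)=\phi(t+h,x,d_3)$ for some $d_3\in\Dc$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:axioms}
In \cite{Mir17} systems are also causal and have continuous trajectories, and ($\Sigma$3) is obtained in Remark~3.3 of that paper by letting $d_3$ switch from $d_1$ to $d_2$ at time $t$. The value of $d_3$ at the switching instant is tacitly treated there as immaterial. We read the axioms in the same way, so that the systems of \cite{Mir17} are covered by Definition~\ref{def:system}. Example~\ref{ex:junction} shows that the theorem of \cite{Mir17} needs this reading.
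\end{remark}

For $S\subset X$ and $T\ge0$ define the reachability sets
\[
\Rc^T(S):=\{\phi(t,x,d): t\in[0,T],\ x\in S,\ d\in\Dc\},\qquad \Rc(S):=\bigcup_{T\ge0}\Rc^T(S).
\]
A set $S$ is \emph{invariant} if $\Rc(S)\subset S$. Every set of the form $\Rc(S)$ contains $S$ by ($\Sigma$1) and is invariant by ($\Sigma$3).

The following notions are those of \cite{Mir17}.

\begin{definition}\label{def:sets}
A bounded set $\A\subset X$ is called
\begin{enumerate}[label=(\roman*)]
\item \emph{pUGAS}, if there are $\beta\in\KL$ and $c>0$ such that for all $t\ge0$, $x\in X$ and $d\in\Dc$
\begin{equation}\label{eq:pugas}
\|\phi(t,x,d)\|_\A\le\beta(\|x\|_\A,t)+c;
\end{equation}
\item \emph{Lagrange stable}, if the same holds with $\sigma(\|x\|_\A)$ in place of $\beta(\|x\|_\A,t)$, for some $\sigma\in\Kinf$;
\item \emph{uniformly globally attractive (UGATT)}, if for all $\eps,r>0$ there is $\tau\ge0$ such that
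\[
\|x\|_\A\le r,\ d\in\Dc,\ t\ge\tau\srs\|\phi(t,x,d)\|_\A\le\eps;
\]
\item \emph{uniformly globally weakly attractive}, if for all $\eps,r>0$ there is $\tau\ge0$ such that
\[
\|x\|_\A\le r,\ d\in\Dc\srs\exists t\in[0,\tau]:\ \|\phi(t,x,d)\|_\A\le\eps.
\]
\end{enumerate}
\end{definition}

\begin{definition}
A system $\Sigma$ is called
\begin{enumerate}[label=(\roman*)]
\item \emph{pUGAS} or \emph{Lagrange stable}, if some bounded set has the respective property;
\item \emph{robustly forward complete (RFC)}, if $\Rc^T(S)$ is bounded for all bounded $S$ and all $T\ge0$;
\item \emph{uniformly ultimately bounded}, if there is $K>0$ such that for each $r>0$ there is $T(r)\ge0$ with $\phi(t,x,d)\in B_K$ for all $x\in B_r$, $d\in\Dc$ and $t\ge T(r)$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:origin}
By \eqref{eq:dist}, the condition $\|x\|_\A\le r$ in items (iii) and (iv) of Definition~\ref{def:sets} amounts to letting $x$ range over an arbitrary bounded set. In items (i) and (ii) one may always take $\A=\{0\}$. Indeed, with $a:=\|\A\|$, the estimates \eqref{eq:dist} and \eqref{eq:pugas} give
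\[
\|\phi(t,x,d)\|\le\beta(\|x\|+a,t)+c+a\le\beta(2\|x\|,t)+\big(\beta(2a,0)+c+a\big),
\]
and likewise for $\sigma$.
\end{remark}

\section{Characterization of pUGAS}

Our aim is the following result. The equivalence is \cite[Theorem 3.1]{Mir17}, and the final estimate comes out of the proof.

\begin{theorem}\label{thm:main}
For a system $\Sigma$ as in Definition~\ref{def:system}, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Sigma$ is pUGAS.
\item $\Sigma$ is Lagrange stable and has a bounded invariant UGATT set.
\item $\Sigma$ is RFC and has a bounded invariant UGATT set.
\item $\Sigma$ is RFC and uniformly ultimately bounded.
\item $\Sigma$ is RFC and has a bounded uniformly globally weakly attractive set.
\end{enumerate}
If these conditions hold, then there are $\sigma\in\Kinf$ and $c>0$ such that
\begin{equation}\label{eq:exp}
\|\phi(t,x,d)\|\le\sigma(\|x\|)\,e^{-t}+c,\qquad t\ge0,\ x\in X,\ d\in\Dc.
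\end{equation}
\end{theorem}

We need one lemma. Call a bounded set $B$ \emph{uniformly recurrent} if for every bounded $S$ there is $\tau(S)\ge0$ such that each trajectory starting in $S$ visits $B$ at some time in $[0,\tau(S)]$. By ($\Sigma$2), a trajectory lies in $\Rc(B)$ from that visit on:
\begin{equation}\label{eq:absorb}
x\in S,\ d\in\Dc,\ t\ge\tau(S)\srs\phi(t,x,d)\in\Rc(B).
\end{equation}

\begin{lemma}\label{lem:return}
If $\Sigma$ is RFC and $B$ is a bounded uniformly recurrent set, then $\Rc(B)$ is bounded.
\end{lemma}

\begin{proof}
The set $\Rc^1(B)$ is bounded, so we may put $T:=1+\tau(\Rc^1(B))$. Let $x\in B$, $d\in\Dc$ and $t>T$. Since $\phi(1,x,d)\in\Rc^1(B)$, recurrence and ($\Sigma$2) give $s\in[1,T]$ with $y:=\phi(s,x,d)\in B$, and then
\[
\phi(t,x,d)=\phi\big(t-s,y,d(s+\cdot)\big).
\]
So a state reachable from $B$ at a time $t>T$ is also reachable from $B$ at a time in $[0,t-1]$. After finitely many such reductions the time is at most $T$. Hence $\Rc(B)=\Rc^T(B)$, which is bounded by RFC.
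\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) $\Rightarrow$ (ii). Let \eqref{eq:pugas} hold for the set $\{0\}$. Lagrange stability follows with $\sigma(r):=\beta(r,0)+r$. The invariant set $\A:=\Rc(B_{c+1})$ is therefore bounded. It is UGATT, because a trajectory starting in $B_r$ lies in $B_{c+1}\subset\A$ whenever $\beta(r,t)\le1$.

(ii) $\Rightarrow$ (iii). Lagrange stability bounds $\Rc(S)$ for each bounded $S$.

(iii) $\Rightarrow$ (iv). If $\A$ is a bounded UGATT set, take $\eps=1$ and $K:=\|\A\|+1$.

(iv) $\Rightarrow$ (v). The ball $B_K$ is uniformly globally weakly attractive.

(v) $\Rightarrow$ (i). Let $\A$ be the set in (v). Taking $\eps=1$, we see that the ball $B:=B_{\|\A\|+1}$ is uniformly recurrent. By Lemma~\ref{lem:return}, $\Rc(B)\subset B_c$ for some $c>0$. For $n\in\N$ put
\[
\tau_n:=\tau(B_n),\qquad a_n:=e^{\tau_n}\,\|\Rc^{\tau_n}(B_n)\|<\infty.
\]
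Let $x\in B_n$ and $d\in\Dc$. If $t\ge\tau_n$, then $\|\phi(t,x,d)\|\le c$ by \eqref{eq:absorb}. If $t\le\tau_n$, then $\|\phi(t,x,d)\|\le a_ne^{-\tau_n}\le a_ne^{-t}$. In both cases
\begin{equation}\label{eq:an}
\|\phi(t,x,d)\|\le a_ne^{-t}+c.
\end{equation}
Now set
\[
\sigma(r):=r+\sum_{n\ge2}a_n\max\{0,\,r+2-n\}.
\]
The sum is locally finite, so $\sigma\in\Kinf$. For $n\ge2$ and $r\in(n-1,n]$ we have $\sigma(r)\ge a_n$, and thus \eqref{eq:an} gives \eqref{eq:exp} for $\|x\|>1$. For $\|x\|\le1$ we have $x\in B$, so $\|\phi(t,x,d)\|\le c$ at all times. This proves \eqref{eq:exp}, which is (i) with $\beta(r,t):=\sigma(r)e^{-t}$.
\end{proof}

\subsection{Two by-products}

The lemma also yields the main technical result of \cite{Mir17}, Proposition~3.5 there.

\begin{corollary}
Let $\Sigma$ be an RFC system, let $\A$ be bounded and uniformly globally weakly attractive, and let $\eps>0$. With $U:=\{x\in X:\|x\|_\A<\eps\}$, the set $\Rc(U)$ is bounded, invariant and UGATT.
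\end{corollary}

\begin{proof}
Weak attractivity with $\eps/2$ shows that $U$ is uniformly recurrent. The three properties follow from Lemma~\ref{lem:return}, ($\Sigma$3) and \eqref{eq:absorb}, respectively.
\end{proof}

\begin{remark}
The exponential in \eqref{eq:exp} can be replaced by any prescribed $\omega\in\LL$, with the same $c$ and a different $\sigma$. It suffices to take $a_n:=\|\Rc^{\tau_n}(B_n)\|/\omega(\tau_n)$ in the proof.
\end{remark}

\subsection{The role of concatenation}

In the proof of Theorem~\ref{thm:main}, axiom ($\Sigma$3) served only to make $\Rc(B_{c+1})$ invariant. Since (i) implies (iv) directly, with $K:=c+1$, \emph{conditions (i), (iv) and (v) are equivalent under ($\Sigma$1) and ($\Sigma$2) alone}. For (ii) and (iii) the axiom cannot be dropped. The next example shows this and also explains the convention in Remark~\ref{rem:axioms}.

\begin{example}\label{ex:junction}
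Let $X=\R^2$ and $\Dc=\{0,\delta\}$, where $\delta(0)=1$ and $\delta(t)=0$ for $t>0$. Put $p(s):=(s,s^2)$ and $L:=\{p(s):s>0,\ s\notin\N\}$.

Under the disturbance $0$, a state outside $L$ moves straight towards the origin at unit speed until it meets $L$ or comes to rest at the origin. A state in $L$ follows the parabola with $\dot s=1$ until $s$ is an integer. Under $\delta$ the motion is the same, except that an initial state $p(n)$, $n=0,1,\dots$, first follows the parabola to $p(n+1)$ with $\dot s=1$.

This motion is causal, is continuous in time and satisfies ($\Sigma$1) and ($\Sigma$2). Moreover, $\Dc$ is closed under concatenation if the first signal is kept on the closed interval $[0,t]$, $t>0$, as written in \cite[Definition 2.1]{Mir17}.

The segment from $p(n)$ to the origin misses $L$. Hence, with $\rho:=\|p(r+1)\|$, every trajectory starting in $B_r$ stays in $B_\rho$ and rests at the origin from time $r+1+\rho$ on. So (iv) holds, and with it (i) and (v). But a nonempty invariant set contains the origin, and hence all $p(n)$, because $\phi(1,p(n),\delta)=p(n+1)$. Thus (ii) and (iii) fail.
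\end{example}

\subsection{Relations to earlier proofs}\label{sec:relations}

The closest work is \cite{Mir17}. From it we take the order of the implications, the three immediate ones among them, and the choice of a reachability set as the invariant set. Its proof of (v) $\Rightarrow$ (i) combines four results: Proposition~3.5 (the invariant set, using smoothed attraction times), Lemma~3.6 (a continuous majorant of reachability sets, quoted from \cite{MiW19}), Lemma~3.7 (Lagrange stability, by a last exit argument) and Lemma~3.8 (construction of a $\KL$ function). Propositions III.2, III.4 and III.7 of \cite{Mir19} play the corresponding roles for systems with inputs, and for ODEs they have precursors in \cite[Section VI]{SoW96}. Here Lemma~\ref{lem:return} and the estimate \eqref{eq:an} take the place of this chain.

The conclusion of Lemma~\ref{lem:return} is not new. The identity $\Rc(B)=\Rc^T(B)$ appears in the proof of \cite[Proposition 3.5]{Mir17}, and its discrete-time version is a familiar tool for dissipative maps \cite{BiL71,Hal88}. Related results connect recurrence with ultimate boundedness of hybrid systems \cite{SuT16}.

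In continuous time, an iteration of return times has to deal with their possible accumulation. For ODEs this is treated as a separate case in \cite[Proposition 2.3]{Kar09}, and is excluded by compactness and continuity in \cite[Lemma 1 and Corollary 1]{SPM26}. Applying recurrence to $\Rc^1(B)$ instead of $B$ avoids the question and lets the discrete-time argument run unchanged.

Finally, bounding a transient of finite duration by an exponential is a standard device in semigroup theory, and so is, in stability theory, the majorization of a sequence by a $\Kinf$ function. They suffice here because the constant $c$ absorbs the whole trajectory after a finite time.

\section{Conclusions}

For forward complete time-invariant systems whose trajectories can be concatenated, the criteria for pUGAS from \cite{Mir17} follow from one lemma on return times and a splitting of each trajectory at a fixed time. The argument needs no continuity of trajectories and gives an explicit estimate with exponential decay. The equivalence of the three conditions that do not mention an invariant set holds without concatenation as well.

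\end{document}
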